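\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[linesnumbered,lined,ruled,noend]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\xbar}{\bar{x}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Dbar}{\overline{D}}

\begin{document}

\title{Basic Descent in Geodesic Metric Spaces:\\
Short Proofs and a Sharp Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luke, Pinta and Yan proved that explicit descent methods in uniformly convex
metric spaces converge linearly under a Polyak-\L{}ojasiewicz inequality. We
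derive their theorem by factoring a difference of two squares. The proof uses
neither a geometric series nor a concavity estimate, and it gives the best
possible constant. We also prove their sufficient decrease theorem for steepest
descent from the quadratic growth bound alone, with an explicit constant and
without extending geodesics. Their statement on the convergence of directional
subderivatives is false as printed; we give a counterexample and a corrected
version.
\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 90C48, 49K27; Secondary 51F99, 65K10}

\section{Introduction}

Let $(G,d)$ be a uniquely geodesic metric space and $f:G\to\bbR$. This note
concerns the problem
\[
  \mathop{\mathrm{minimize}}_{x\in G}\ f(x)
\]
and the method that Luke, Pinta and Yan \cite{LPY} propose for it,
Algorithm~\ref{alg:BD}. Here $\Dcal_k$ is the set of \emph{descent steps}, the
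points towards which $f$ has a negative directional subderivative at $x^k$.

\begin{algorithm}[ht]
  \caption{Basic descent \cite{LPY}}\label{alg:BD}
  \SetKwInOut{Init}{Initialization}
  \Init{A point $x^0\in G$; $k:=0$.}
  \While{$\Dcal_k\neq\emptyset$}{
    Pick $y^k\in\Dcal_k$ and $\lambda_k\in(0,1]$.\\
    Put $x^{k+1}:=(1-\lambda_k)x^k\oplus\lambda_ky^k$ and increase $k$ by one.
  }
\end{algorithm}

The main theorem of that paper, \cite[Theorem 1.2]{LPY}, gives linear
convergence of values and iterates under sufficient decrease, a bound on the
step lengths, and a Polyak-\L{}ojasiewicz (P\L) inequality. Convergence of the
values is a one-line recursion due to Polyak \cite{Polyak} (see also
\cite{KNS}), which we keep. For the iterates there are two established
arguments. The first is also Polyak's and is the one followed in \cite{LPY}: it
bounds each step by the square root of the optimality gap, inserts the rate for
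the values, and sums a geometric series. The second goes back to
\L{}ojasiewicz: it bounds each step by the decrease of a concave function of the
gap \cite{AMA,ABS}. This uses the tangent inequality for that function and a
division by the slope or the gap, whose vanishing is a separate case. Concise
versions are \cite[Lemma 3.8]{RB} on manifolds and \cite[Theorem 5.4]{LT} in
metric spaces. See also \cite{OS} for gradient descent and
\cite[Theorem 1.6]{DMP} for proximal sequences in metric spaces.

From the second argument we borrow the idea of using the square root $u_k$ of
the gap as a potential. Our observation is that Polyak's recursion already says
that $u_k+u_{k+1}$ is at most a constant times $u_k-u_{k+1}$. The squared step
length is at most the product of these two numbers, and the theorem follows.
There is no series to evaluate, no concavity estimate and no case distinction,
and the resulting constant is optimal. Since the earlier proofs are short
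already, the saving in length here is modest.

The saving is larger for \cite[Theorem 1.3]{LPY}, which verifies sufficient
decrease for steepest descent. Its proof passes through extension and reversal
of geodesics, continuity of directional derivatives and compactness of spheres
\cite[Lemma 4.2, Propositions 4.3 and 4.4]{LPY}, in order to bound the steepness
on a level set. We replace all of this by one evaluation of the growth bound at
the far end of the step. This is a metric version of the usual derivation of
$\|\nabla f\|^2\le 2L(f-\inf f)$ in Euclidean space. No result of \cite{LPY} is
used in our proofs.

\subsection{Geodesic metric spaces}

The notation is that of \cite{LPY}. The constant speed geodesic from $x$ to $y$
is $\gamma_{[x,y]}:[0,1]\to G$, and $(1-t)x\oplus ty:=\gamma_{[x,y]}(t)$. A set
is convex if it contains the geodesic between any two of its points. We write
$B_\rho(x)$ for the closed ball, and call $G$ \emph{boundedly compact} if all
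such balls are compact. The \emph{geodesic interior} $\mathrm{gi}\,(U)$ consists
of those $x\in U$ such that $\gamma_{[y,x]}$ extends as a geodesic beyond $x$ for
every $y\in U\setminus\{x\}$. A function is \emph{level-bounded} if all the sets
$\mathrm{lev}_{\le a}(f):=\{x\in G\mid f(x)\le a\}$ are bounded.

In \cite{LPY} the space is also $p$-uniformly convex. We never use this, so for
us $p>1$ is only a parameter, and we abbreviate
\[
  q:=\frac1{p-1}.
\]

\subsection{Overview and main results}

The three theorems below are numbered like their counterparts in \cite{LPY}. The
derivatives, the steepness $|D|f$ and the smoothness condition are defined in
Section~\ref{s:defs}.

The first is a correction, and the other two do not depend on it. It is asserted
in \cite[Theorem 1.1]{LPY} that the directional subderivatives along an infinite
run tend to zero. Example~\ref{ex:lim} refutes this. The following is true.

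\begin{theorem}[directional subderivatives]\label{th:sub}
Let $f$ be bounded below and have local uniform Lipschitz gradient along
geodesics on a convex set $U$. Run Algorithm~\ref{alg:BD} with $x^0$ and all
$y^k$ in $U$, and put $h_k:=\lambda_kd(x^k,y^k)$.
\begin{enumerate}[(i)]
\item If the run stops at $\xbar$, then $d^-f(\xbar)[\gamma_{[\xbar,y]}]\ge0$ for
all $y\in G$. If $f$ is also convex, then $\xbar$ is a global minimizer.
\item If the run is infinite, $\sum_kh_k^2<\infty$ and $\sum_kh_k=\infty$, then
\[
  \liminf_{k\to\infty}\bigl|Df(x^k)[\gamma_{[x^k,y^k]}]\bigr|=0 .
\]
If also $\inf_k\lambda_k>0$, then $d^-f(x^k)[\gamma_{[x^k,y^k]}]\to0$.
\end{enumerate}
\end{theorem}

The main theorem is the following.

\begin{theorem}[linear convergence of values and iterates]\label{th:main}
Let $U\subset G$ and let $(x^k)_{k\in\bbN}$ be a sequence in $U$. Assume, for
constants $0<C<\delta$, that
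\begin{enumerate}
\item[(a)] $f$ attains its minimum $f_*$ over $U$ at some point $x^*$;
\item[(b)] the sequence has sufficient decrease: for all $k$,
\begin{equation}\label{eq:decrease}
  f(x^{k+1})-f(x^k)\le-\tfrac1\delta\,|D|f(x^k)^{2q};
\end{equation}
\item[(c)] the P\L{} inequality $|D|f(x)^{2q}\ge C\,(f(x)-f_*)$ holds for all
$x\in U$.
\end{enumerate}
Put $\theta:=\sqrt{1-C/\delta}$ and $\kappa:=\sqrt{(1+\theta)/(1-\theta)}$. Then
\begin{equation}\label{eq:values}
  0\le f(x^k)-f_*\le\bigl(f(x^0)-f_*\bigr)\,\theta^{2k}\qquad\text{for all }k.
\end{equation}
Suppose further that $G$ is complete, and that
\begin{enumerate}
\item[(d)] the restriction of $f$ to $U$ is lower semicontinuous;
\item[(e)] the sequence is stable: for all $k$,
\begin{equation}\label{eq:stable}
  d(x^k,x^{k+1})\le\tfrac1{\sqrt\delta}\,|D|f(x^k)^{q}.
\end{equation}
\end{enumerate}
Then the sequence has a limit $\xbar$, and
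\begin{equation}\label{eq:iterates}
  d(x^k,\xbar)\le\kappa\sqrt{f(x^k)-f_*}\le\kappa\sqrt{f(x^0)-f_*}\;\theta^k
  \qquad\text{for all }k.
\end{equation}
If $\xbar\in U$, in particular if $U$ is closed, then
$\xbar\in\mathrm{argmin}_U(f)$.
\end{theorem}

This contains \cite[Theorem 1.2]{LPY}. Assumption (a) is what ``local minimum on
$U$'' means there (see \cite[Section 3.3]{LPY}), and the Lipschitz gradient
assumption made there implies (d). The constant there is $1/(1-\theta)$, while
\[
  \kappa=\frac{\sqrt{C/\delta}}{1-\theta}<\frac1{1-\theta}.
\]
Closedness of $U$ is tacit in that statement: it is assumed in
\cite[Theorem 3.12]{LPY} and used in the proof of \cite[Theorem 3.13]{LPY}.
Example~\ref{ex:sharp} shows that without it the limit can lie outside $U$, and
that $\kappa$ cannot be lowered.

The last theorem produces sequences satisfying (b) and (e). As in \cite{LPY},
the step scalings are chosen between
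\begin{equation}\label{eq:ab}
  \alpha_k:=-\frac{2+L}{2\delta}\,
  \frac{|D|f(x^k)^{2q}}{df(x^k)[\gamma_{[x^k,y^k]}]}
  \qquad\text{and}\qquad
  \beta_k:=\frac{|D|f(x^k)^{q}}{\sqrt\delta\,d(x^k,y^k)}.
\end{equation}

\begin{theorem}[sufficient decrease for steepest and almost steepest descent]
\label{th:steep}
Let $p\in(1,2]$, $r\in(0,1]$, $\rho>0$ and $V:=\mathrm{lev}_{\le f(x^0)}(f)$.
Assume that
\begin{enumerate}[(i)]
\item $f$ has local uniform Lipschitz gradient along geodesics with constant
$L>0$ on a convex set $U$, and $\Delta:=f(x^0)-\inf_Uf$ is finite;
\item $B_\rho(x)\subset U$ for every $x\in V$;
\item the descent steps $y^k\in\Dcal_k$ in Algorithm~\ref{alg:BD} satisfy
\[
  Df(x^k)[\gamma_{[x^k,y^k]}]\le-r\,|D|f(x^k)\qquad\text{and}\qquad
  d(x^k,y^k)=\rho .
\]
\end{enumerate}
Define
\[
  \Dbar:=\frac1r\Bigl(\frac\Delta\rho+\frac{L\rho}2\Bigr),\qquad
  \underline\delta:=\Bigl(\max\Bigl\{\frac{2+L}{2r}\,\Dbar^{\,q-1},\
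  \frac1\rho\,\Dbar^{\,q}\Bigr\}\Bigr)^2,
\]
and let $\delta\ge\underline\delta$. At each step with $x^k\in V$ we have
$0<\alpha_k\le\beta_k\le1$, and every $\lambda_k\in[\alpha_k,\beta_k]$ gives
\eqref{eq:decrease}, \eqref{eq:stable} and $x^{k+1}\in V$. Hence, if the scalings
are chosen in this way from the start, these conclusions hold at every step.
\end{theorem}

The case $r=1$ gives \cite[Theorem 1.3]{LPY}, and general $r$ gives
\cite[Theorem 4.6]{LPY}. Those results assume that $G$ is boundedly compact and
$f$ is level-bounded, which forces $\Delta<\infty$. Indeed, the closure of $V$ is
then compact, by (ii) it lies in $U$, where $f$ is continuous, and
$\inf_Uf=\inf_Vf$. The proof in \cite{LPY} likewise concerns iterates in $V$
(see \cite[Proposition 4.4]{LPY}), and Example~\ref{ex:level} shows that the
statement has to be read this way.

\section{Directional derivatives}\label{s:defs}

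\subsection{Definitions}

Both definitions are taken from \cite{LPY}.

\begin{definition}[slopes, derivatives and steepness]
For $\gamma=\gamma_{[x,y]}$, let $S^-f(x)[\gamma]$ and $S^+f(x)[\gamma]$ be the
lower and upper limits of $(f(\gamma(t))-f(x))/t$ as $t\searrow0$. Put
\[
  d^-f(x)[\gamma]:=\liminf_{z\to y}S^-f(x)[\gamma_{[x,z]}],\qquad
  d^+f(x)[\gamma]:=\limsup_{z\to y}S^+f(x)[\gamma_{[x,z]}],
\]
where $z=y$ is allowed, so that $d^-\le S^-\le S^+\le d^+$. When these four
numbers are finite and equal, their value is the \emph{directional derivative}
$df(x)[\gamma]$, and for $y\ne x$ its normalization is
$Df(x)[\gamma]:=df(x)[\gamma]/d(x,y)$. The \emph{steepness} is
\[
  |D|f(x):=\sup_{y\ne x}\frac{\bigl|d^+f(x)[\gamma_{[x,y]}]\bigr|}{d(x,y)},
\]
and the descent set is
$\Dcal_k:=\{y\ne x^k\mid d^-f(x^k)[\gamma_{[x^k,y]}]<0\}$.
\end{definition}

\begin{definition}[Lipschitz gradient along geodesics]
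The function $f$ has \emph{local uniform Lipschitz gradient along geodesics}
with constant $L$ on a convex set $U$ if it is continuous on $U$ and the
following holds for all distinct $x,y\in U$. With $x_t:=\gamma_{[x,y]}(t)$, the
function $t\mapsto f(x_t)$ is $C^1$ on $[0,1]$, and the derivatives below exist
and satisfy
\begin{equation}\label{eq:Lip}
  \bigl|Df(x_t)[\gamma_{[x_t,y]}]-Df(x_s)[\gamma_{[x_s,y]}]\bigr|
  \le L\,d(x_t,x_s)\qquad\text{for }s,t\in[0,1).
\end{equation}
\end{definition}

\subsection{The growth bound}

We need one lemma, and only for Theorems~\ref{th:sub} and~\ref{th:steep}. It is
\cite[Lemma 3.4]{LPY}, proved there with Rademacher's theorem. The textbook proof
of the descent lemma \cite[Lemma 1.2.3]{Nesterov} is enough.

\begin{lemma}[growth bound]\label{lm:growth}
Let $f$ have local uniform Lipschitz gradient along geodesics with constant $L$
on a convex set $U$. For distinct $x,y\in U$ and $\lambda\in[0,1]$,
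\[
  f(\gamma_{[x,y]}(\lambda))-f(x)\le
  \lambda\,df(x)[\gamma_{[x,y]}]+\tfrac L2\lambda^2d(x,y)^2 .
\]
\end{lemma}

\begin{proof}
Let $g(t):=f(x_t)$ and $\ell:=d(x,y)$. For $t<1$ the geodesic $\gamma_{[x_t,y]}$
is $\tau\mapsto x_{t+(1-t)\tau}$ and has length $(1-t)\ell$, so
$g'(t)=\ell\,Df(x_t)[\gamma_{[x_t,y]}]$. Thus \eqref{eq:Lip} gives
$g'(t)\le g'(0)+L\ell^2t$. Integrate over $[0,\lambda]$.
\end{proof}

\section{Basic descent method}

\subsection{Convergence of directional subderivatives}

\begin{proof}[Proof of Theorem~\ref{th:sub}]
(i) As there is no descent step, $S^-f(\xbar)[\gamma]\ge d^-f(\xbar)[\gamma]\ge0$
for every nonconstant geodesic $\gamma$ from $\xbar$. The constant geodesic has
slope $0$. So all slopes are nonnegative, and so are their lower limits. For
convex $f$ we have $f(y)-f(\xbar)\ge S^-f(\xbar)[\gamma_{[\xbar,y]}]\ge0$.

(ii) The iterates stay in $U$ by convexity. Put
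$a_k:=-Df(x^k)[\gamma_{[x^k,y^k]}]>0$. Lemma~\ref{lm:growth} gives
$h_ka_k\le f(x^k)-f(x^{k+1})+\frac L2h_k^2$, so $\sum_kh_ka_k<\infty$. Since
$\sum_kh_k=\infty$, this forces $\liminf_ka_k=0$. The last claim follows from
$d^-f(x^k)[\gamma_{[x^k,y^k]}]=-h_ka_k/\lambda_k$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $u_k:=\sqrt{f(x^k)-f_*}$. By (b) and (c),
$u_{k+1}^2\le u_k^2-\frac C\delta u_k^2$, that is, $u_{k+1}\le\theta u_k$. This
proves \eqref{eq:values}. The same inequality, rearranged, reads
\[
  u_k+u_{k+1}\le\frac{1+\theta}{1-\theta}\,(u_k-u_{k+1}).
\]
Hence, by (e) and (b),
\[
  d(x^k,x^{k+1})^2\le u_k^2-u_{k+1}^2=(u_k+u_{k+1})(u_k-u_{k+1})
  \le\kappa^2(u_k-u_{k+1})^2 .
\]
Taking square roots and using the triangle inequality,
\[
  d(x^k,x^n)\le\kappa\,(u_k-u_n)\qquad\text{for all }n\ge k .
\]
Since $u_k\to0$, the sequence is Cauchy, and letting $n\to\infty$ gives
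\eqref{eq:iterates}. If $\xbar\in U$, then $f(\xbar)\le\lim_kf(x^k)=f_*$ by (d).
\end{proof}

\section{Steepest and almost steepest descent}

\subsection{Sufficient decrease}

\begin{proof}[Proof of Theorem~\ref{th:steep}]
Let $x^k\in V$; then $x^k,y^k\in U$ by (ii). Write $\gamma:=\gamma_{[x^k,y^k]}$,
$s:=|D|f(x^k)$ and $a:=-Df(x^k)[\gamma]$, so that $0<a\le s\le a/r$. By
Lemma~\ref{lm:growth},
\begin{equation}\label{eq:model}
  f(\gamma(\lambda))-f(x^k)\le-\lambda\rho a+\tfrac L2(\lambda\rho)^2
  \qquad\text{for }\lambda\in[0,1].
\end{equation}
At $\lambda=1$ the left side is at least $-\Delta$. Thus
$\rho a\le\Delta+L\rho^2/2$, and therefore $s\le\Dbar$.

The definitions \eqref{eq:ab} say that
$\alpha_k\rho a=(1+\frac L2)s^{2q}/\delta$ and $\beta_k\rho=s^q/\sqrt\delta$.
Since $q\ge1$ and $\delta\ge\underline\delta$,
\[
  0<\frac{\alpha_k}{\beta_k}=\frac{(2+L)s^q}{2a\sqrt\delta}
  \le\frac{(2+L)\Dbar^{\,q-1}}{2r\sqrt\delta}\le1,\qquad
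  0<\beta_k\le\frac{\Dbar^{\,q}}{\rho\sqrt\delta}\le1 .
\]
Let $\lambda_k\in[\alpha_k,\beta_k]$. The step has length
$\lambda_k\rho\le\beta_k\rho$, which is \eqref{eq:stable}. By \eqref{eq:model},
\[
  f(x^{k+1})-f(x^k)\le-\alpha_k\rho a+\tfrac L2(\beta_k\rho)^2=-s^{2q}/\delta .
\]
This is \eqref{eq:decrease}, and it implies $x^{k+1}\in V$. As $x^0\in V$, the
last assertion follows by induction.
\end{proof}

\begin{remark}
The last display is the computation of \cite[Proposition 4.1]{LPY}. What differs
is the bound $s\le\Dbar$. In \cite[Proposition 4.4]{LPY} a uniform bound is
inferred from the finiteness of $|D|f$ at each point of a compact set. That
inference needs a further argument, such as upper semicontinuity of $|D|f$. The
proof above avoids the question.
\end{remark}

\subsection{The steepest descent direction}

None of the three theorems relies on the existence of a steepest descent step.
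For completeness we show that assumption (iii) of Theorem~\ref{th:steep} can be
met with $r=1$ in the setting of \cite{LPY}. The statement, and the idea of
combining compactness with reversal of geodesics, are from
\cite[Proposition 4.3]{LPY}.

\begin{proposition}[existence of a steepest descent step]
Let $G$ be boundedly compact with more than one point, let $f$ have local
uniform Lipschitz gradient along geodesics on a convex set $U$, and let
$B:=B_\rho(x)\subset\mathrm{gi}\,(U)$ with $\rho>0$. Then some $y$ with
$d(x,y)=\rho$ satisfies $Df(x)[\gamma_{[x,y]}]=-|D|f(x)$.
\end{proposition}

\begin{proof}
For $y\ne x$ put $\varphi(y):=(f\circ\gamma_{[x,y]})'(0)/d(x,y)$. This one-sided
derivative exists because the geodesic starts in $B$, and $\varphi(y)$ does not
change when the geodesic is shortened. Let $\Sigma:=\{z\mid d(x,z)=\rho\}$.

We claim that for each $y\ne x$ there is $z\in\Sigma$ with
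$\varphi(z)=-\varphi(y)$. We may assume $y\in B$. The points $z\in B$ for which
$x$ lies on $\gamma_{[y,z]}$, that is, $d(y,z)=d(y,x)+d(x,z)$, form a compact set
containing $x$. Take one farthest from $x$. As $z\in\mathrm{gi}\,(U)$, the
geodesic $\gamma_{[y,z]}$ extends beyond $z$, so maximality forces $z\in\Sigma$.
Now $x$ is an interior point of a geodesic along which $f$ is $C^1$, and the claim
follows.

Applying the claim twice shows that the range of $\varphi$ equals
$\varphi(\Sigma)$ and is symmetric about $0$. The identity $d^-=d^+$ in the
directions $\gamma_{[x,z]}$, $z\in\Sigma$, shows that $\varphi$ is continuous on
the compact set $\Sigma$. Let $-m$ be its minimum there, attained at $y$. Then
$|\varphi|\le m$ everywhere, so $|D|f(x)\le m$, while
$Df(x)[\gamma_{[x,y]}]=-m$. Hence $|D|f(x)=m$.
\end{proof}

\section{Examples}

All examples are Euclidean with $p=2$, so that
$df(x)[\gamma_{[x,y]}]=\langle\nabla f(x),y-x\rangle$ and $|D|f=\|\nabla f\|$.

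\subsection{Sharpness of the main theorem}

\begin{example}[the constant $\kappa$ and the position of the limit]
\label{ex:sharp}
Fix $\theta\in(0,1)$ and let $\kappa^2=(1+\theta)/(1-\theta)$. On $G=U=\bbR^2$
take
\[
  f(v,w):=\frac{w^2}{\kappa^2},\qquad C:=\frac4{\kappa^2},\qquad
  \delta:=\frac4{(1+\theta)^2},\qquad x^k:=(0,\theta^k).
\]
This is a run of Algorithm~\ref{alg:BD} with $y^k=x^{k+1}$ and $\lambda_k=1$. We
have $f_*=0$, $1-C/\delta=\theta^2$, $\|\nabla f\|^2=Cf$ and
\[
  f(x^k)-f(x^{k+1})=\tfrac1\delta\|\nabla f(x^k)\|^2=(1-\theta)^2\theta^{2k}
  =d(x^k,x^{k+1})^2 .
\]
So all hypotheses of Theorem~\ref{th:main}, and of \cite[Theorem 1.2]{LPY}, hold.
The limit is the origin, and both inequalities in \eqref{eq:iterates} are
equalities.

The hypotheses still hold for the open half-plane $U=\{(v,w)\mid w>v\}$ with
$x^*=(-1,0)$. In that case the limit is not in $U$.
\end{example}

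\subsection{Limits of the other two statements}

\begin{example}[subderivatives need not tend to zero]\label{ex:lim}
On $G=U=\bbR^2$ let $f(v,w):=w^2/2$ and $x^k:=(v_k,1+2^{-k})$. Here $v_0=0$, and
$v_{k+1}-v_k$ is $0$ for even $k$ and $1/(k+1)$ for odd $k$. Put
$\lambda_k:=2^{-k-1}$ and $y^k:=x^k+(x^{k+1}-x^k)/\lambda_k$. The second
coordinate of $y^k-x^k$ is $-1$, so
\[
  d^-f(x^k)[\gamma_{[x^k,y^k]}]=-(1+2^{-k})\longrightarrow-1 .
\]
This is an infinite run of Algorithm~\ref{alg:BD}. The function has minimizers and
a Lipschitz gradient, its values decrease strictly, and the step lengths are
square summable but not summable. Thus the hypotheses of \cite[Theorem 1.1]{LPY}
hold and both of its alternatives fail. Since $d(x^k,y^k)=1$ for even $k$, the
normalized derivatives do not tend to zero either.
\end{example}

\begin{example}[iterates that leave the level set]\label{ex:level}
On $G=U=\bbR$ let $f$ be a primitive of
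\[
  f'(x)=1+\min\{x,0\}-2\cos(2\pi x)-\sum_{n\ge1}\max\{0,\,n-|x-4^n|\}.
\]
The summands have disjoint supports and integrals $n^2$, so $f'$ is Lipschitz and
$f(x)\to\infty$ as $|x|\to\infty$. Also $f'(k)\le-1$ for all integers $k\ge0$.
Hence $x^k=k$ is a steepest descent run with $\rho=1$ and $\lambda_k=1$. Since
$f'(4^n)=-1-n$, the numbers $\alpha_k=(2+L)|f'(k)|/(2\delta)$ are unbounded for
every $\delta>0$. So if arbitrary scalings may carry the iterates out of $V$, the
set $[\alpha_k,\beta_k]\cap(0,1]$ can be empty, however large $\delta$ is.
\end{example}

\end{document}
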